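# A Direct Proof of the Inner Approximation of the Stability Region for Binary Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimal solution of a problem whose objective is linear in $n$ binary variables, and ask for which costs of these variables it stays optimal. Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh gave a sufficient condition consisting of $n$ nested inequalities, whose right-hand sides are found by flipping one variable at a time and re-solving. We prove their theorem with a single estimate, applied at the last flipped variable of a competing solution. The proof needs no auxiliary polyhedron, no lemma and no sorting of the variables, and it handles cost changes of both signs at once. The algorithmic form of the theorem follows. When all $n$ flips are feasible, we also show that the original costs and the $n+1$ optimal values alone cannot certify a larger region for general mixed-integer programs.

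*Key words:* Stability region, sensitivity analysis, binary integer programming.

## 1 Introduction

An integer program is often solved before its costs are known exactly. Suppose that a problem with binary variables $x \in \{0,1\}^n$, and possibly other variables, has been solved for an estimate $c^*$ of the linear costs of $x$. When the actual vector $c$ arrives, we would like to confirm that the solution is still optimal without solving again. The vectors for which it is optimal form its *stability region*. This polyhedron may need exponentially many inequalities, so one looks for a subset in which membership is easy to check.

The main theorem of Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh [7, Theorem 3.3] supplies such a subset. For each binary variable, compute the loss in optimal value caused by forcing it to flip, and sort the variables by increasing loss. The solution stays optimal if, for every $j$, the adverse cost changes on the first $j$ variables total at most the $j$-th loss.

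The proof in [7] works in the space of cost vectors. It describes the stability region by inequalities with 0-1 coefficients (Lemma 2.2), exhibits $n$ points of the region (Proposition 3.2), and uses them to build an auxiliary polyhedron with $2^n-1$ inequalities. A case analysis based on the sorting evaluates their right-hand sides (Claim 1), after which each is shown to follow from one of the $n$ nested inequalities. Cost changes in the favorable direction are treated separately (Corollary 3.4). The algorithmic form (Theorem 4.2) takes a further proposition and a return to the case analysis.

Our contribution is a proof that bounds the value of a competing solution directly. One displayed line gives Theorem 3.3 and Corollary 3.4 of [7] together. Because it holds for every numbering of the variables, it also yields Theorem 4.2 of [7], even if the subproblems are not solved to optimality. The ingredients are present in [7]: passing to the largest index of a set is part of the proof of Theorem 3.3, and comparing a solution with a restricted optimum is part of the proof of Proposition 3.2. We observe that when both are applied to the same solution, the constructions between them can be dropped. Our comparison and numbering refer to the 2007 manuscript of [7], which contains the only proof we know; we have not been able to consult the journal version.

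Related ideas occur in several areas. The reduction of a constraint on a set to a constraint on the initial segment ending at its largest member is standard for airport cost-sharing problems [8,10]. Splitting the feasible set and bounding each part underlies sensitivity analysis by branch-and-bound trees [3,9]. In linear programming, ranges for single coefficients are combined by the 100% rule [1], which is extended in [4]. Stability radii are computed in [2], and tolerances for sets of coefficients are studied in [5,6]. Our proofs use no result from these works or from [7].

Section 2 fixes the notation. Section 3 proves the theorem and shows in what sense it is best possible. Section 4 derives the algorithmic form, and Section 5 concludes.

## 2 The Stability Region

Let $N=\{1,\dots,n\}$, let $Y$ be any set, and let $X\subseteq\{0,1\}^n\times Y$ and $h:Y\to\mathbb{R}$. For $c\in\mathbb{R}^n$, define the problem

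$$\max\{cx+h(y):(x,y)\in X\}. \tag{$P(c)$}$$

Fix $c^*\in\mathbb{R}^n$ and an optimal solution $(x^*,y^*)$ of $P(c^*)$, with value $z^*$. Substituting $1-x_i$ for $x_i$ changes the sign of $c_i$ and shifts the objective by a constant. We may therefore take $x^*=0$, as in [7]. Then $(x^*,y^*)$ has value $h(y^*)=z^*$ whatever the cost vector.

**Definition 2.1** *The* stability region *of $(x^*,y^*)$ is*

$$C=\{c\in\mathbb{R}^n: cx+h(y)\le z^*,\ \forall\,(x,y)\in X\}.$$

*Following [7], we call any subset of $C$ an* inner neighborhood.

For $j\in N$, let $P_j$ be the problem $P(c^*)$ with the added constraint $x_j=1$. Its value is

$$z_j=\sup\{c^*x+h(y):(x,y)\in X,\ x_j=1\}\le z^*.$$

If $P_j$ is infeasible, then $z_j=-\infty$ and $z^*-z_j=+\infty$. We write $a^+=\max\{a,0\}$.

## 3 Approximating the Stability Region from Within

The position of the last one in $x$ tells us two things: it names a problem $P_j$ for which the solution is feasible, and it limits the cost changes that can affect the solution.

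**Theorem 3.1** *For any numbering of the $x$ variables, the set*

$$D=\Big\{c\in\mathbb{R}^n:\ \sum_{i=1}^{j}(c_i-c_i^*)^+\le z^*-z_j,\ \forall\, j\in N\Big\}$$

*is an inner neighborhood of $(x^*,y^*)$.*

**Proof.** Let $c\in D$ and $(x,y)\in X$. If $x=0$, the value of $(x,y)$ is the same under $c$ as under $c^*$, so it is at most $z^*$. Otherwise, let $j$ be the largest index with $x_j=1$. Then $(x,y)$ is feasible for $P_j$, and

$$cx+h(y)=\underbrace{c^*x+h(y)}_{\le\, z_j}+\sum_{i=1}^{j}(c_i-c_i^*)x_i\ \le\ z_j+\sum_{i=1}^{j}(c_i-c_i^*)^+\ \le\ z^*. \qquad\blacksquare$$

The statements in [7] are the sorted case, written in different notation.

**Corollary 3.2** ([7, Theorem 3.3 and Corollary 3.4]) *Suppose every $P_j$ is feasible and $z_1\ge\dots\ge z_n$. Put $\gamma_j=z^*-z_j+c_j^*$. Then*

$$C^-=\Big\{c\ge c^*:\ \sum_{i=1}^{j}c_i\le\gamma_j+\sum_{i=1}^{j-1}c_i^*,\ \forall\, j\in N\Big\}$$

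*and $\{c+d: c\in C^-,\ d\le0\}$ are inner neighborhoods of $(x^*,y^*)$.*

**Proof.** The $j$-th inequality of $C^-$ reads $\sum_{i\le j}(c_i-c_i^*)\le z^*-z_j$. For $c\in C^-$ and $d\le 0$ we have $(c_i+d_i-c_i^*)^+\le c_i-c_i^*$, so $c+d\in D$. ■

Conversely, in this setting, if $c\in D$ then the coordinatewise maximum of $c$ and $c^*$ lies in $C^-$. Thus $D$ is exactly the second set in the corollary, in agreement with the membership test noted in [7].

This completes the proof of the main theorem. We next show that the estimate, although crude in appearance, loses nothing that can be inferred from $c^*,z^*,z_1,\dots,z_n$ alone.

**Proposition 3.3** *Let $c^*\in\mathbb{R}^n$ and real numbers $z^*\ge z_1\ge\dots\ge z_n$ be given. There is a mixed-integer linear program with one continuous variable that has these data and whose stability region is exactly $D$.*

**Proof.** Take $Y=\mathbb{R}$, $h(y)=y$ and

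$$X=\{(x,y)\in\{0,1\}^n\times\mathbb{R}:\ c^*x+y\le z^*-(z^*-z_i)x_i,\ \forall\, i\in N\}.$$

The $i$-th right-hand side is $z_i$ if $x_i=1$, and $z^*$ otherwise. Hence $(x^*,y^*)=(0,z^*)$ is optimal for $P(c^*)$, and $P_j$ has value $z_j$, attained when $x$ is the $j$-th unit vector. Theorem 3.1 gives $D\subseteq C$.

Now suppose that $c$ violates the $j$-th inequality of $D$. Set $x_i=1$ exactly when $i\le j$ and $c_i>c_i^*$, and set $y=z_j-c^*x$. All the right-hand sides are then at least $z_j$, so $(x,y)\in X$. Since

$$cx+y=z_j+\sum_{i=1}^{j}(c_i-c_i^*)^+>z^*,$$

we have $c\notin C$. ■

The proposition also explains the role of sorting. Apply Theorem 3.1 to this program under any other numbering. The resulting set lies in $C$, and hence in the set obtained from the sorted numbering. So every numbering is valid, and for finite $z_j$ the sorted one gives the largest region.

**Example 1** *Let $n=2$, $c^*=0$ and $(z^*,z_1,z_2)=(6,4,2)$. The program of Proposition 3.3 is*

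$$\max\{y:\ y\le 6-2x_1,\ y\le 6-4x_2,\ x\in\{0,1\}^2\},$$

*and $C=D=\{c: c_1\le2,\ c_2\le4,\ c_1+c_2\le4\}$. Adding the constraint $y\le 11-5x_1-5x_2$ lowers the best value at $x=(1,1)$ from $2$ to $1$ and leaves the other three unchanged. The last inequality of $C$ becomes $c_1+c_2\le5$, which gives the region of [7, Example 1] with the coordinates exchanged. Both programs have the same $z^*,z_1,z_2$, so these values cannot detect the larger region.*

## 4 The Covering Algorithm

Algorithm 1 of [7] saves solves by letting one solution account for all the variables that it sets to one. We state it in a form that also permits inexact solves.

**Algorithm 1** Start with $S_0=\emptyset$. For $k=1,2,\dots$:

1. Let $X_k=\{(x,y)\in X:\ \sum_{i\in N\setminus S_{k-1}}x_i\ge1\}$. If $X_k=\emptyset$, set $\ell=k-1$ and stop.
2. Find some $(x^k,y^k)\in X_k$ and an upper bound $w_k\le z^*$ for $c^*x+h(y)$ on $X_k$.
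3. Set $S_k=S_{k-1}\cup\{i\in N:x_i^k=1\}$.

The sets $S_k$ grow strictly, so $\ell\le n$. In [7], $(x^k,y^k)$ is optimal over $X_k$ and $w_k$ is its value. Our $S_k$ is written there as $I_1^-\cup\dots\cup I_k^-$.

**Theorem 4.1** *For any completed run of Algorithm 1, the set*

$$\Big\{c\in\mathbb{R}^n:\ \sum_{i\in S_k}(c_i-c_i^*)^+\le z^*-w_k,\ \forall\, k=1,\dots,\ell\Big\}$$

*is an inner neighborhood of $(x^*,y^*)$.*

**Proof.** Number the variables in the order in which they enter the sets $S_k$, breaking ties arbitrarily and placing those outside $S_\ell$ last. Let $c$ belong to the set above. By Theorem 3.1, it suffices to check the $j$-th inequality of $D$ for each $j\in N$.

If $j\notin S_\ell$, then $P_j$ is infeasible because $X_{\ell+1}=\emptyset$, and the inequality is vacuous. If $j\in S_k\setminus S_{k-1}$, then $\{1,\dots,j\}\subseteq S_k$. Moreover, every feasible solution of $P_j$ lies in $X_k$, so $z_j\le w_k$. Therefore

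$$\sum_{i=1}^{j}(c_i-c_i^*)^+\le\sum_{i\in S_k}(c_i-c_i^*)^+\le z^*-w_k\le z^*-z_j. \qquad\blacksquare$$

Taking exact solves and restricting to $c\ge c^*$ gives [7, Theorem 4.2].

## 5 Conclusions and Further Research

The inner approximation of [7] follows from one estimate at the last nonzero binary variable of a feasible solution. Sorting affects the size of the region but is not needed for its validity. As a result, a solve in the covering algorithm may be interrupted once it has a feasible solution and an upper bound, at the price of a possibly smaller region. This may help with the long solve times reported in [7], although we have not tested it.

Proposition 3.3 shows that a larger inner neighborhood must draw on more than $c^*,z^*,z_1,\dots,z_n$. It could use the solutions that attain these values, or the structure of a restricted class of problems. In particular, the proposition does not cover pure binary linear programs in which all costs vary. Their stability regions are cones, and the question raised in [7] of how best to exploit this is not addressed here.
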